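# On Sakhanenko-type coupling inequalities for real and vector martingales

Claude

*Autonomous unpublished manuscript*

**Abstract**

Every real locally square integrable martingale $M$ starting from zero is coupled with a Brownian motion $W$ so that $E\sup_t|M_t-W_{\langle M\rangle_t}|^p\le C_pE\sum_t|\Delta M_t|^p$ for all $p>2$. The same holds in $\mathbb R^d$ if $\langle M\rangle$ is a scalar multiple of the identity. For these martingales we obtain the exact worst-case rate in the functional central limit theorem, in terms of Lyapunov sums of any order $p>2$. The construction also gives the logarithmic Komlós–Major–Tusnády bound for vector martingales with bounded conditional exponential moments whose conditional covariances stay within a bounded distance of linear growth. Consequently, this bound holds in every dimension for bounded stationary $\phi$-mixing sequences with $\sum k\phi(k)<\infty$.

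*Keywords:* Locally square integrable martingale; Strong approximation; Functional central limit theorem; Lindeberg method; Stochastic localization

## 1. Introduction

A real continuous local martingale is a time-changed Brownian motion, and its Gaussian behaviour can be read off from this fact. For martingales with jumps, Gaussian estimates have to be recovered one at a time. Freedman (1975) obtained Bernstein's inequality for bounded jumps. Dzhaparidze and van Zanten (2001) admitted unbounded jumps by adding the squares of the large ones to the predictable variation. They showed that under a Lindeberg condition the tail bound of the continuous case returns in the limit, and they named rates in the functional central limit theorem among the uses of such bounds. Both topics lead to the question studied here: how close, in terms of its jumps, is the whole path of a martingale to a time-changed Brownian motion?

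For independent summands the answer is classical. Let $M_k=\xi_1+\dots+\xi_k$, where the $\xi_i$ are independent, real and centred, and let $A_k=\operatorname{Var}M_k$. Sakhanenko (1985) constructed a Brownian motion $W$ such that, for $p>2$,

$$E\max_{k\le n}|M_k-W_{A_k}|^p\le C_p\sum_{k\le n}E|\xi_k|^p. \tag{1.1}$$

A version with truncated moments is in Sakhanenko (2006). For identically distributed summands with an exponential moment, Komlós et al. (1976) obtained

$$P\Big(\max_{k\le n}|M_k-W_{A_k}|>C(\log n+x)\Big)\le e^{-x}, \tag{1.2}$$

and the order $\log n$ is optimal unless the summands are Gaussian. Extensions to independent vectors are due to Einmahl (1989), Zaitsev (1998) and Götze and Zaitsev (2009).

For martingales the standard tool is the Skorokhod embedding, see Strassen (1967), Hall and Heyde (1980) and Haeusler (1984). Its error after $n$ steps is in general at least of order $n^{1/4}$, however many moments exist (Kiefer, 1969). The bounds known to us in continuous time (Coquet et al., 1994) and in higher dimensions (Eberlein, 1986; Courbot, 2001) do not pass this barrier either. Better rates are available for the terminal value alone, see Bolthausen (1982) and Fang et al. (2026).

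We show that (1.1) holds for all real square integrable martingales, with $A=\langle M\rangle$. For $q>2$ put

$$h_q(x)=\min(x^2,x^q),\qquad x\ge0.$$

Our main result (Theorem 3.3) attaches to every real locally square integrable martingale $M$ a Brownian motion $W$ such that, for all $z>0$ and $q>2$,

$$P\Big(\sup_t|M_t-W_{\langle M\rangle_t}|>z\Big)\le C_q\,E\sum_t h_q(|\Delta M_t|/z). \tag{1.3}$$

No bound on the jumps or on their conditional moments is assumed. Estimates for Brownian paths thus carry over to $M$ with an error of Lindeberg type. For instance,

$$P\Big(\sup_t|M_t|\ge y+z,\ \langle M\rangle_\infty\le L\Big)\le 2e^{-y^2/(2L)}+C_q\,E\sum_t h_q(|\Delta M_t|/z),$$

which is a nonasymptotic counterpart of Corollary 3.5 of Dzhaparidze and van Zanten (2001).

Inequality (1.3) also holds in $\mathbb R^d$ if $\langle M\rangle$ is a scalar multiple of the identity. For such martingales, Corollary 3.4 gives the exact worst-case rate in the functional central limit theorem. For general vector martingales it gives the same dependence on the jumps, and loses an arbitrarily small power in the term that measures the deviation of $\langle M\rangle$ from its limit.

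In the last section the clock $\langle M\rangle$ is replaced by ordinary time. Theorem 4.1 proves (1.2) for vector martingales whose increments have bounded conditional exponential moments and whose conditional covariances satisfy condition (4.1). Corollary 4.2 deduces (1.2) for bounded stationary sequences in $\mathbb R^d$ under a condition implied by $\phi$-mixing with $\sum k\phi(k)<\infty$.

Optimal rates under dependence were known for classes that can be reduced to independent blocks. These include Bernoulli shifts, with rate $n^{1/p}$ (Berkes et al., 2014; Karmakar and Wu, 2020), and bounded real functionals of geometrically ergodic Markov chains, with rate $\log n$ (Merlevède and Rio, 2015). Under mixing or spectral conditions alone, the rates known to us stop at $n^{1/4}$, see e.g. Gouëzel (2010).

The proofs use neither the dyadic scheme of Komlós et al. nor any strong approximation theorem for independent variables. They draw on three earlier ideas.

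- Increments are replaced one by one in front of a Gaussian future, as in Bolthausen's (1982) form of the Lindeberg method.
- A single replacement is carried out by stochastic localization (Eldan, 2013), which Eldan et al. (2020) applied to the central limit theorem.
- A large jump is charged by its realized size, as in Barlow et al. (1986) and Dzhaparidze and van Zanten (2001).

The new point is that each replacement is a coupling of entire paths, whose effect $s$ time units later is of order $1/s$. These effects can then be added.

We follow the notation of Jacod and Shiryaev (1987). Martingales are càdlàg and start from zero. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $I$ for the identity matrix. Brownian motions may live on an extension of the probability space and need not be adapted to the filtration of $M$. The positive constants $C,c$ may change from line to line. Unless stated otherwise, they depend only on $d$, on the exponents $p,q,\alpha$ and on the constant $K$ introduced below. We do not optimize them.

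## 2. Replacing the increments

Let $R$ be a positive semidefinite matrix. A *Brownian motion with initial covariance* $R$ is a continuous centred Gaussian process $V$ with $EV_sV_t^\top=R+(s\wedge t)I$. For a path $V$ we put

$$\rho(s)=\frac2{\sqrt s}+\sup_{t\ge s}\frac{|V_t|}{t},\qquad s>0. \tag{2.1}$$

We also use the function $f(r,y)=\min(r^2y,\,r^3y^2)$, $r,y\ge0$.

If $r\ge0$ is random with $Er^2=\sigma^2>0$, then $E(r^2;\,r\ge\sigma/2)\ge3\sigma^2/4$. Hence

$$Eg(r)\ge3g(\sigma/2) \tag{2.2}$$

whenever $g\ge0$ and $g(r)/r^2$ is nondecreasing. This applies to $f(\cdot,y)$ and to $h_q$.

**Lemma 2.1.** *Let $\xi$ be a centred random vector and $R$ a random positive semidefinite matrix. Put*

$$r^2=|\xi|^2+\operatorname{tr}R,\quad \sigma^2=Er^2,\quad \Sigma=E(\xi\xi^\top+R),\quad F(y)=Ef(r,y).$$

*Suppose that $0<\sigma<\infty$ and $\|R\|\le K\sigma^2$. Given $(\xi,R)$, let $V$ be a Brownian motion with initial covariance $R$. Then there is a Brownian motion $V'$ with initial covariance $\Sigma$ such that a.s.*

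$$|\xi+V_s-V'_s|\le C\big\{r1_{\{r\rho(s)\ge1\}}+F(\rho(s))\big\}\qquad\text{for all }s\ge\sigma^2. \tag{2.3}$$

*The process $V'$ is a measurable function of $(\xi,R,V)$ and of the law of $(\xi,R)$.*

**Proof.** Put $\eta=\xi+V_0$ and $\theta_v=v(\xi+V_{1/v})$. By time inversion, $\theta_v=v\eta+\beta_v$, where $\beta$ is a standard Brownian motion independent of $(\xi,R,\eta)$. Let

$$\lambda_v=\sqrt v+\max_{u\le v}|\theta_u|.$$

Let $\mathcal G_v$ be generated by $(\theta_u)_{u\le v}$ and $(\xi,R)1_{\{r\lambda_v\ge1\}}$. Thus $\theta$ is observed, and $(\xi,R)$ is disclosed as soon as $r\lambda_v\ge1$. Since $\lambda$ increases, $(\mathcal G_v)$ is a filtration.

Write $m_v=E(\eta\mid\mathcal G_v)$. On $\{r\lambda_v\ge1\}$, Gaussian conditioning gives

$$m_v=\xi+R(I+vR)^{-1}(\theta_v-v\xi)=(I+vR)^{-1}(\xi+R\theta_v). \tag{2.4}$$

On $\{r\lambda_v<1\}$, the Cameron–Martin and Bayes formulas give

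$$m_v=\frac{\tilde E(\tilde\eta\,e^{\ell};\ \tilde r\lambda_v<1)}{\tilde E(e^{\ell};\ \tilde r\lambda_v<1)},\qquad \ell=\tilde\eta\cdot\theta_v-\tfrac12v|\tilde\eta|^2. \tag{2.5}$$

Here $\tilde E$ integrates over an independent copy $(\tilde\xi,\tilde R,\tilde\eta)$ only.

The innovation process $b_v=\theta_v-\int_0^vm_u\,du$ is a continuous $(\mathcal G_v)$-martingale with quadratic variation $vI$, hence a Brownian motion. Put $e_v=m_v-\Sigma(I+v\Sigma)^{-1}\theta_v$. The product rule, applied to $(I+v\Sigma)^{-1}\theta_v$, gives

$$\theta_u=(I+u\Sigma)\int_0^u(I+v\Sigma)^{-1}(db_v+e_v\,dv).$$

Define $\theta'$ by the same formula without the term $e_v\,dv$. It is centred Gaussian, with $E\theta'_u\theta_v'^\top=uI+uv\Sigma$ for $u\le v$. Therefore $V'_s=s\theta'_{1/s}$, extended to $s=0$ by continuity, is a Brownian motion with initial covariance $\Sigma$. The explicit formulas give the stated measurability. Since $\|\Sigma\|\le\sigma^2$,

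$$|\xi+V_s-V'_s|\le2\sup_{v\le1/s}|e_v|\qquad\text{for }s\ge\sigma^2.$$

As $\rho$ is nonincreasing, it remains to prove that

$$|e_v|\le C\big\{r1_{\{r\rho\ge1\}}+F(\rho)\big\},\qquad \rho=\rho(1/v)=2\sqrt v+\max_{u\le v}|\theta_u-u\xi|. \tag{2.6}$$

Fix $v$ and write $\lambda,\theta$ for $\lambda_v,\theta_v$. If $r\lambda<1$ or $r\rho<1$, then $v|\xi|\le\sqrt v$, and so $\lambda\le\rho$. In particular, $r\lambda\ge1$ implies $r\rho\ge1$. Note also that $f(\sigma,y)\le3F(y)$ by (2.2). We distinguish three cases, in terms of a small constant $c_0\in(0,1)$ chosen in the last of them.

*Case 1: $r\lambda\ge1$.* By (2.4),

$$e_v=(I+v\Sigma)^{-1}\xi+\big[R(I+vR)^{-1}-\Sigma(I+v\Sigma)^{-1}\big](\theta-v\xi),$$

so $|e_v|\le r+(K+1)\sigma^2\rho$. If $\sigma\rho\ge1$, then $\sigma^2\rho=f(\sigma,\rho)$. Otherwise $\sigma^2\rho<1/\rho\le r$. Both alternatives give (2.6).

*Case 2: $r\lambda<1$ and $\sigma\lambda\ge c_0$.* Now $m_v$ is an average of vectors of the form (2.4), taken over values of $(\xi,R)$ with $r\lambda<1$. Each has norm at most $r+r^2\lambda\le2/\lambda$. Hence

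$$|e_v|\le2/\lambda+\sigma^2\lambda\le Cf(\sigma,\lambda)\le CF(\rho).$$

*Case 3: $r\lambda<1$ and $\sigma\lambda<c_0$.* Since $|\theta|\le\lambda$ and $v\le\lambda^2$,

$$|e^\ell-1-\tilde\eta\cdot\theta|\le\lambda^2|\tilde\eta|^2e^{\lambda|\tilde\eta|}.$$

Given $(\tilde\xi,\tilde R)$, the vector $\tilde\eta$ has law $N(\tilde\xi,\tilde R)$. On $\{\tilde r\lambda<1\}$ the conditional mean of $|\tilde\eta|^je^{\lambda|\tilde\eta|}$ is therefore at most $C\tilde r^j$ for $j=2,3$. Thus the numerator in (2.5) equals

$$\tilde E\big(\tilde\xi+(\tilde\xi\tilde\xi^\top+\tilde R)\theta;\ \tilde r\lambda<1\big)+O(F(\lambda))=\Sigma\theta+O(F(\lambda)).$$

In the last step we used that $\tilde\xi$ is centred and that the integrand has norm at most $2\tilde r^2\lambda$ on $\{\tilde r\lambda\ge1\}$. Likewise, the denominator equals

$$\tilde E(1+\tilde\xi\cdot\theta;\ \tilde r\lambda<1)+O(\sigma^2\lambda^2)=1+O(\sigma^2\lambda^2).$$

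Choose $c_0$ so that this is at least $1/2$. Then $|m_v-\Sigma\theta|\le C(F(\lambda)+\sigma^4\lambda^3)$. Finally,

$$|\Sigma\theta-\Sigma(I+v\Sigma)^{-1}\theta|\le\sigma^4\lambda^3\le f(\sigma,\lambda).$$

Hence $|e_v|\le CF(\lambda)\le CF(\rho)$. □

We now apply the lemma repeatedly. Let $M_k=\xi_1+\dots+\xi_k$, $k\le N$, be a square integrable martingale in $\mathbb R^d$ with filtration $(\mathcal F_k)$. Suppose there are predictable variables $a_k\ge0$ and adapted positive semidefinite matrices $R_k$ such that

$$E(\xi_k\xi_k^\top+R_k\mid\mathcal F_{k-1})=R_{k-1}+a_kI,\qquad \|R_{k-1}\|\vee\|R_k\|\le Ka_k. \tag{2.7}$$

The matrices $R_k$ absorb the difference between the conditional covariances and the scalar clock $A_k=a_1+\dots+a_k$. For a real martingale one can always take $R=0$ and $A=\langle M\rangle$. Put

$$r_k^2=|\xi_k|^2+\operatorname{tr}R_k,\qquad \sigma_k^2=E(r_k^2\mid\mathcal F_{k-1}),\qquad F_k(y)=\int f(r,y)\,\mu_k(dr),$$

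where $\mu_k$ is the conditional law of $r_k$ given $\mathcal F_{k-1}$. Then $a_k\le\sigma_k^2\le\kappa a_k$ with $\kappa=d(K+1)$. If $a_k=0$, then $\xi_k$, $R_{k-1}$ and $R_k$ vanish. Such indices are left out of all sums below.

**Theorem 2.2.** *Assume (2.7). There are a standard Brownian motion $W$, processes $V^0,\dots,V^N$ and variables $Y_1,\dots,Y_N\ge0$ with the following properties. Given $\mathcal F_k$, the process $V^k$ is a Brownian motion with initial covariance $R_k$. For all $j\le N$ and $s\ge0$,*

$$|M_j+V^j_s-V^0_0-W_{A_j+s}|\le\sum_{k\le j}H_k(A_j-A_k), \tag{2.8}$$

*where, with $\rho_k$ defined by (2.1) from $V^k$ and with $t=s\vee\sigma_k^2$,*

$$H_k(s)=C\big\{r_k1_{\{r_k\rho_k(t)\ge1\}}+F_k(\rho_k(t))\big\}+Y_k1_{\{s<\sigma_k^2\}}. \tag{2.9}$$

*Moreover, for $t\ge\sigma_k^2$,*

$$E\big(e^{ct\rho_k(t)^2}\mid\mathcal F_k\big)\le2,\qquad E\big(e^{cY_k^2/\sigma_k^2}\mid\mathcal F_{k-1}\big)\le2. \tag{2.10}$$

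**Proof.** Sample $V^N$ with the required conditional law and proceed backwards. Suppose $V^k$ has been constructed. If $a_k=0$, put $V^{k-1}=V^k$.

Otherwise apply Lemma 2.1 to $(\xi_k,R_k,V^k)$, conditionally on $\mathcal F_{k-1}$. Given $\mathcal F_{k-1}$, the resulting process $V'$ is a Brownian motion with initial covariance $R_{k-1}+a_kI$. Put $V^{k-1}_{a_k+s}=V'_s$. On $[0,a_k]$, use independent randomness to sample $V^{k-1}$ as a Brownian motion with initial covariance $R_{k-1}$, conditioned on its value at $a_k$. By the Markov property, $V^{k-1}$ has the required law given $\mathcal F_{k-1}$.

Let $W=V^0-V^0_0$ and $D_k(s)=\xi_k+V^k_s-V^{k-1}_{a_k+s}$. Telescoping gives

$$M_j+V^j_s-V^0_0-W_{A_j+s}=\sum_{k\le j}D_k(A_j-A_k+s).$$

Put

$$Y_k=\sigma_k+\max_{s\le\sigma_k^2}\big(|V^k_s|+|V^{k-1}_{a_k+s}|\big).$$

For $s\ge\sigma_k^2$ we have $|D_k(s)|\le H_k(s)$ by (2.3). For $s<\sigma_k^2$ the same follows from the triangle inequality, because $r_k>\sigma_k$ implies $r_k\rho_k(\sigma_k^2)\ge1$. Since $H_k$ is nonincreasing, (2.8) follows.

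For a standard Brownian motion $B$, the variable $\sqrt t\sup_{s\ge t}|B_s|/s$ has the law of $\max_{s\le1}|B_s|$, which has Gaussian tails. All initial covariances involved in step $k$ have norm at most $(K+1)\sigma_k^2$. This proves (2.10). □

## 3. Locally square integrable martingales

The bound (2.9) contains a conditional moment $F_k$ and a term in the realized size $r_k$. The next lemma serves to sum the terms of the second kind.

**Lemma 3.1.** *Let $y_1,\dots,y_n$ be bounded, nonnegative and adapted, and let $\bar y_k=E(y_k\mid\mathcal F_{k-1})$. For $m\ge2$ and $x>0$,*

$$P\Big(\max_{0\le i<j\le n}\sum_{i<k\le j}(y_k-2\bar y_k)>x\Big)\le C_m\,x^{-m}\sum_{k\le n}Ey_k^m.$$

**Proof.** The maximum is at most $\max_kU_k$, where $U_0=0$ and $U_k=(U_{k-1}+y_k-2\bar y_k)^+$. For $u\ge0$ and real $t$, Taylor's formula and Young's inequality give

$$((u+t)^+)^m\le u^m+mu^{m-1}t+C_m(u^{m-2}t^2+|t|^m)\le u^m+mu^{m-1}\big(t+\tfrac13|t|\big)+C'_m|t|^m.$$

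For $t=y_k-2\bar y_k$, the conditional mean of $t+|t|/3$ is nonpositive. Therefore

$$E(U_k^m\mid\mathcal F_{k-1})\le U_{k-1}^m+C''_mE(y_k^m\mid\mathcal F_{k-1}).$$

Stop at the first $k$ with $U_k>x$ and take expectations. □

**Theorem 3.2.** *Assume (2.7) and let $W$ be as in Theorem 2.2. For all $1\le n\le N$, $q>2$ and $z>0$,*

$$P\Big(\max_{k\le n}|M_k-W_{A_k}|>z\Big)\le C\sum_{k\le n}Eh_q(r_k/z). \tag{3.1}$$

**Proof.** Write $h=h_q$ and $\Lambda=\sum_{k\le n}Eh(r_k)$. The assertions of Theorem 2.2 are invariant under Brownian scaling, and $h(ax)\le a^qh(x)$ for $a\ge1$. It therefore suffices to show that the maximum in (3.1) is at most $C$ outside an event of probability $C\Lambda$.

By (2.2),

$$h(\sigma_k)\le CE(h(r_k)\mid\mathcal F_{k-1}). \tag{3.2}$$

We have $\operatorname{tr}R_0\le\sigma_1^2$, and $\operatorname{tr}R_k\le r_k^2$ for $k\ge1$. Gaussian moment bounds thus give $P(\max_{0\le k\le n}|V^k_0|>1)\le C\Lambda$. In view of (2.8) with $s=0$, it remains to bound $\max_{j\le n}\sum_{k\le j}H_k(A_j-A_k)$.

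Put $m=4q$ and

$$w(t)=\min(t^{-3/4},\,t^{-1-1/m}).$$

This function is decreasing and integrable on $(0,\infty)$, and $w(2t)\ge w(t)/4$. Define

$$Z_k(r)=\sup_{t\ge\sigma_k^2}\big(f(r,\rho_k(t))-r^2w(t)\big)^+,\qquad Y'_k=\big(Y_k-\sigma_k^2w(\sigma_k^2)\big)^+.$$

We claim that

$$E(Z_k(r)\mid\mathcal F_k)\le Ch(r),\qquad E(Y'_k\mid\mathcal F_{k-1})\le Ch(\sigma_k). \tag{3.3}$$

Let $g(t)=\min(t^{-1/2},r/t)$, so that $f(r,\rho_k(t))\le t\rho_k(t)^2\,r^2g(t)$. Split the range of $t$ at the points $2^i\sigma_k^2$. Using (2.10) and the inequality $(x-y)^+\le\min(x,x^my^{1-m})$, we obtain

$$E(Z_k(r)\mid\mathcal F_k)\le Cr^2\sum_{t=2^i\sigma_k^2,\ i\ge0}\min\big(g(t),\,g(t)^mw(t)^{1-m}\big).$$

If $r\ge1$, the summands are at most $t^{(m-3)/4}$ for $t\le1$ and at most $t^{-1/2}$ for $t>1$, so the sum is bounded. If $r<1$, they are at most

$$t^{(m-3)/4}\quad(t\le r^2),\qquad r^mt^{-(m+3)/4}\quad(r^2<t\le1),\qquad r^mt^{-1/m}\quad(t>1),$$

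so the sum is at most $Cr^{(m-3)/2}$. This proves the first half of (3.3). In the same way, the conditional mean of $Y_k'$ is at most $C\sigma_k$ if $\sigma_k>1$, and at most $C\sigma_k^{(m+1)/2}$ if $\sigma_k\le1$. This proves the second half.

Since $r\rho_k(r^2)\ge2$, we have $r1_{\{r\rho_k(t)\ge1\}}\le f(r,\rho_k(t\vee r^2))$. With $t_{kj}=(A_j-A_k)\vee\sigma_k^2$, it follows that

$$H_k(A_j-A_k)\le C\big\{\sigma_k^2w(t_{kj})+r_k^2w(t_{kj}\vee r_k^2)+T_k\big\}, \tag{3.4}$$

where

$$T_k=Z_k(r_k)+\int Z_k(r)\,\mu_k(dr)+Y'_k.$$

We sum the three terms in (3.4) separately.

The variables $T_k$ do not depend on $j$. By (3.2), (3.3) and Markov's inequality, $P(\sum_{k\le n}T_k>1)\le C\Lambda$.

For the first term, note that $t_{kj}\ge(A_j-A_{k-1})/2$. Hence, for every $j$,

$$\sum_{k\le j}\sigma_k^2w(t_{kj})\le\kappa\sum_{k\le j}a_k\,w\big(\tfrac12(A_j-A_{k-1})\big)\le2\kappa\int_0^\infty w(t)\,dt.$$

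For the second term, let $u$ range over the integer powers of 2. Apply Lemma 3.1 with

$$y_k^u=r_k^21_{\{r_k^2\le u\wedge1\}},\qquad x_u=u\vee u^{7/8}.$$

The probabilities of the exceptional events add up to at most

$$C\sum_{k\le n}E\Big(r_k^{2m}1_{\{0<r_k\le1\}}\sum_{u\ge r_k^2}u^{-7m/8}\Big)\le C\sum_{k\le n}E\big(r_k^{m/4}1_{\{r_k\le1\}}\big)\le C\Lambda.$$

Discard these events, and also the event $\{\max_{k\le n}r_k>1\}$, whose probability is at most $\Lambda$.

If $u/2<t_{kj}\vee r_k^2\le u$, then $r_k^2=y_k^u$ and $A_j-A_{k-1}\le2u$. The indices $k\le j$ with $A_j-A_{k-1}\le 2u$ form an interval, over which the conditional means of $y_k^u$ add up to at most $2\kappa u$. Therefore

$$\sum_{k\le j}r_k^2w(t_{kj}\vee r_k^2)\le4\sum_uw(u)(4\kappa u+x_u)\le C$$

for every $j\le n$. □

We shall pass to limits by the following standard argument. Let $X$ be a random element of a Polish space, defined jointly with each of the Brownian motions $W^1,W^2,\dots$. The laws of $(X,W^i)$ have fixed marginals, so they are tight. Any limit point is the law of $(X,W)$ for a Brownian motion $W$ on an extension of the original space (Kallenberg, 2002, Theorem 6.10). For every lower semicontinuous $\Psi$ and every $z$,

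$$P(\Psi(X,W)>z)\le\limsup_iP(\Psi(X,W^i)>z). \tag{3.5}$$

We also need the inequality of Burkholder (1973, Theorem 21.1) for moderate functions; see Lenglart et al. (1980) for continuous time. Applied to $h_q$, it shows that a locally square integrable martingale $U$ with $\operatorname{tr}\langle U\rangle_\infty\le b$ satisfies

$$Eh_q\Big(\sup_t|U_t|/z\Big)\le C\Big\{E\sum_th_q(|\Delta U_t|/z)+b^{q/2}z^{-q}\Big\}. \tag{3.6}$$

Our main theorem follows.

**Theorem 3.3.** *Let $M$ be a locally square integrable martingale in $\mathbb R^d$ with $\langle M\rangle=AI$ for a real process $A$. (For $d=1$ this is no restriction.) There is a standard Brownian motion $W$ such that, for all $q>2$ and $z>0$,*

$$P\Big(\sup_t|M_t-W_{A_t}|>z\Big)\le C\,E\sum_th_q(|\Delta M_t|/z), \tag{3.7}$$

*where $C$ depends only on $d$ and $q$.*

**Proof.** For every $t_0\le\infty$, the functional $\sup_{t<t_0}|M_t-W_{A_t}|$ is lower semicontinuous in $((M,A),W)$, with the Skorokhod topology for $(M,A)$ and the locally uniform topology for $W$. By localization and (3.5), we may thus assume that $M$ is constant after a fixed finite time $t_0$ and that $A_{t_0}$ is bounded by a constant $T$. Continue $M$ after $t_0$ by an independent Brownian motion, and continue $A$ accordingly. This creates no jumps.

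Fix $\varepsilon>0$ and put $n=\lfloor T/\varepsilon\rfloor+1$, $\tau_0=0$ and

$$\tau_i=\inf\{t:A_t\ge A_{\tau_{i-1}}+\varepsilon\}.$$

These times are bounded and predictable, and $\tau_n>t_0$. The sequence

$$M_0,\ M_{\tau_1-},\ M_{\tau_1},\ M_{\tau_2-},\ \dots,\ M_{\tau_n}$$

is a martingale with respect to $\mathcal F_0,\mathcal F_{\tau_1-},\mathcal F_{\tau_1},\dots$. It satisfies (2.7) with $K=3$ and

$$a_{2i-1}=\tfrac12\varepsilon,\qquad a_{2i}=A_{\tau_i}-A_{\tau_{i-1}}-\tfrac12\varepsilon,$$

$$R_{2i-1}=\big(\tfrac32\varepsilon-A_{\tau_i-}+A_{\tau_{i-1}}\big)I,\qquad R_{2i}=\varepsilon I.$$

Indeed, both sides of the identity in (2.7) equal $\frac32\varepsilon I$ at odd steps and $(\varepsilon+\Delta A_{\tau_i})I$ at even steps. Also $a_k\ge\varepsilon/2$, and $a_1+\dots+a_{2i}=A_{\tau_i}$.

Apply Theorem 3.2 to this sequence and call the Brownian motion $W^\varepsilon$. The even increments are jumps of $M$. The odd increments, as well as the oscillations of $M$ on the intervals $[\tau_{i-1},\tau_i)$, are controlled by (3.6) with $b=d\varepsilon$. On each of these intervals $A$ varies by at most $\varepsilon$. Writing $\omega(\varepsilon)$ for the modulus of continuity of $W^\varepsilon$ on $[0,T]$, we get

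$$P\Big(\sup_{t\le t_0}|M_t-W^\varepsilon_{A_t}|>z\Big)\le C\,E\sum_th_q(|\Delta M_t|/z)+Cn\varepsilon^{q/2}z^{-q}+P\big(\omega(\varepsilon)>z/3\big).$$

For all $q>2$ and $z>0$, the last two terms vanish as $\varepsilon\to0$. A second application of (3.5) gives (3.7). □

We turn to the functional central limit theorem. For a process $M$ on $[0,1]$, let $\pi(M)$ be the infimum of those $z$ for which some coupling with a standard Brownian motion satisfies

$$P\Big(\sup_{t\le1}|M_t-W_t|>z\Big)\le z.$$

This is the coupling form of the Prokhorov distance for the uniform metric. Put

$$\gamma(\delta)=P\Big(\sup_{t\le1}\|\langle M\rangle_t-tI\|\ge\delta\Big),\qquad 0<\delta\le\tfrac12.$$

**Corollary 3.4.** *Let $M$ be a locally square integrable martingale in $\mathbb R^d$, let $p>2$ and put $L_p=E\sum_t|\Delta M_t|^p$. In (ii) and (iii) the time interval is $[0,1]$.*

(i) *If $\langle M\rangle=AI$, the Brownian motion of Theorem 3.3 satisfies*

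$$E\sup_t|M_t-W_{A_t}|^p\le CL_p.$$

(ii) *If $\langle M\rangle=AI$, then*

$$\pi(M)\le C\Big(L_p^{1/(p+1)}+\sqrt{\delta\log(1/\delta)}\Big)+\gamma(\delta).$$

(iii) *For arbitrary $\langle M\rangle$ and every $\alpha\in(0,\frac12)$,*

$$\pi(M)\le C\big(L_p^{1/(p+1)}+\delta^\alpha\big)+\gamma(\delta).$$

**Proof.** For $q=p+1$ we have $\int_0^\infty z^{p-1}h_q(r/z)\,dz=Cr^p$. So (i) follows by integrating (3.7).

For (ii), apply Markov's inequality to (i) at the level $L_p^{1/(p+1)}$. Outside an event of probability $\gamma(\delta)$, the difference $|W_{A_t}-W_t|$ is at most the modulus of continuity of $W$ on $[0,2]$ at $\delta$. This modulus exceeds $C\sqrt{\delta\log(1/\delta)}$ with probability at most $\delta$.

For (iii), continue $M$ after time 1 by an independent Brownian motion. The time

$$\tau=\inf\{t:\|\langle M\rangle_t-tI\|\ge\delta\}$$

is predictable, and $P(\tau<\infty)\le\gamma(\delta)$. Let $U$ agree with $M$ before $\tau$ and continue from $M_{\tau-}$ as an independent Brownian motion. Then $U$ is a martingale without new jumps, and $\|\langle U\rangle_t-tI\|\le\delta$ for all $t$.

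The sequence $U_{k\delta}$, $k\le\lceil1/\delta\rceil$, satisfies (2.7) with $K=2$, $a_k=\delta$ and $R_k=(k+1)\delta I-\langle U\rangle_{k\delta}$. Apply Theorem 3.2, and use (3.6) for $U$ and $W$ on each interval of the grid. For $q\ge p$ this gives

$$P\Big(\sup_{t\le1}|U_t-W_t|>z\Big)\le C\big(L_pz^{-p}+\delta^{q/2-1}z^{-q}\big).$$

Take $z=L_p^{1/(p+1)}+\delta^\alpha$, and take $q$ so large that $q(\frac12-\alpha)\ge1+\alpha$. □

**Remark 3.5.** Neither of the first two terms in (ii) can be improved in order, even for $d=1$.

For the first, let $0<z\le1$ and $M_t=\sqrt{1-z^3}\,B_t+z(N_t-zt)$, where $B$ is a Brownian motion and $N$ is an independent Poisson process of rate $z$. Then $\langle M\rangle_t=t$ and $L_p=z^{p+1}$. With probability greater than $z/2$ there is a jump, and the path is then at distance at least $z/2$ from every continuous function. So $\pi(M)\ge\frac12L_p^{1/(p+1)}$.

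For the second, cut $[0,1]$ into intervals of length $\delta/2$. Let $A$ be continuous and deterministic, rising by $\delta/2$ on a very short part of each full interval and constant elsewhere. For $M_t=B_{A_t}$ we have $L_p=\gamma(\delta)=0$. With probability at least $1/2$, one of the increments of $M$ over the short parts exceeds $c\sqrt{\delta\log(1/\delta)}$ in absolute value. The corresponding increments of a standard Brownian motion can be made arbitrarily small by shortening these parts. Hence $\pi(M)\ge c\sqrt{\delta\log(1/\delta)}$.

## 4. Martingales with stable conditional covariances

In this section $M_k=\xi_1+\dots+\xi_k$, $k\ge0$, is a square integrable martingale in $\mathbb R^d$ such that a.s.

$$\big\|E\big((M_n-M_k)(M_n-M_k)^\top\mid\mathcal F_k\big)-(n-k)I\big\|\le K\qquad\text{for all }0\le k<n. \tag{4.1}$$

This is a uniform version of a condition used by Eberlein (1986). It allows $\langle M\rangle_n-nI$ to fluctuate on the scale $\sqrt n$, and $\langle M\rangle$ need not be scalar.

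**Theorem 4.1.** *Under (4.1) there is a standard Brownian motion $W$ with the following properties.*

(i) *For all $p>2$ and $n\ge1$,*

$$E\max_{k\le n}|M_k-W_k|^p\le C\sum_{k\le n}(1+E|\xi_k|^p).$$

(ii) *If in addition $E(e^{|\xi_k|/K}\mid\mathcal F_{k-1})\le K$ for all $k$, then for all $n\ge2$ and $x>0$,*

$$P\Big(\max_{k\le n}|M_k-W_k|>C(\log n+x)\Big)\le e^{-x}.$$

**Proof.** Fix $N$. Condition (2.7) holds, with $2K$ in place of $K$, for $a_k=1$ and

$$R_k=KI+E\big((M_N-M_k)(M_N-M_k)^\top\mid\mathcal F_k\big)-(N-k)I.$$

We use the coupling of Theorem 2.2 and establish tail bounds for $n\le N$ with constants independent of $N$. By (3.5), a single $W$ then satisfies them for all $n$. Assertion (i) follows by integrating (3.1), since $r_k\le|\xi_k|+C$.

Under the hypothesis of (ii) we have $1\le\sigma_k^2\le C$ and $F_k(y)\le C\min(y,y^2)$. Put

$$L=1+\log n+x,\qquad G=\max_{j\le n}\sum_{k\le j}H_k(j-k).$$

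With suitable constants, each of the following three statements fails with probability at most $e^{-x}/3$.

(a) *For all $k\le n$ and all integers $0\le s\le n$,*

$$|V^k_0|^2\le C_0L,\qquad Y_k^2\le C_0L,\qquad \rho_k(s\vee\sigma_k^2)^2\le\frac{C_0L}{s+1}.$$

Here $k=0$ is included in the first inequality. The statement follows from (2.10), the bound $\|R_k\|\le2K$ and a union bound.

(b) *For all $j\le n$,*

$$\sum_{k\le j}r_k1_{\{C_0Lr_k^2\ge j-k+1\}}\le CL.$$

Indeed, with $c=1/(2K)$ we have $E(\exp(cr_k1_{\{r_k\ge y\}})\mid\mathcal F_{k-1})\le1+Ce^{-cy}$. Moreover, $\sum_{s\ge1}\exp(-c\sqrt{s/(C_0L)})\le CL$. By successive conditioning, the exponential of $c$ times the sum in (b) has mean at most $e^{CL}$. Now use Markov's inequality and a union bound over $j$.

(c) *For all $j\le n$,*

$$\Phi_j(W)^2:=\sum_{0\le k<j}\ \sup_{t\ge j-k}\frac{|W_{k+t}-W_k|^2}{t^2}\le CL.$$

To see this, note that $\Phi_j$ is a seminorm, and that $E\Phi_j(W)^2\le C(1+\log n)$ by scaling. Let $g$ be absolutely continuous and put $u_i=\int_i^{i+1}|\dot g|$. Then

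$$\sup_{t\ge1}\frac{|g(k+t)-g(k)|}t\le2\sup_{l\ge1}\frac{u_k+\dots+u_{k+l-1}}l.$$

The Hardy–Littlewood maximal inequality in $\ell^2$ gives $\Phi_j(g)\le C\|\dot g\|_{L^2}$. By Gaussian concentration (see Ledoux, 2001), $P(\Phi_j(W)>E\Phi_j(W)+y)\le e^{-cy^2}$, and (c) follows by a union bound.

Suppose that (a)–(c) hold. Fix $j\le n$ and $S\ge L$, and write $s=j-k$. By (a) and (b), the first and third terms of (2.9) contribute at most $CL$ to $\sum_{k\le j}H_k(s)$. By (a), the terms $F_k$ with $s\le S$ contribute at most

$$C\sum_{s\le L}\sqrt{\frac L{s+1}}+C\sum_{L<s\le S}\frac Ls\le CL\Big(1+\log\frac SL\Big).$$

For $s>S$ we compare $V^k$ with $W$. Two applications of (2.8) give

$$|V^k_t-V^k_0-(W_{k+t}-W_k)|\le2G\qquad\text{for all }t\ge0.$$

Consequently,

$$\rho_k(s)\le\frac2{\sqrt s}+\sup_{t\ge s}\frac{|W_{k+t}-W_k|}t+\frac{2G+|V_0^k|}s.$$

By (a) and (c), the terms $F_k$ with $s>S$ thus contribute at most $C(L+G^2/S)$. Altogether,

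$$G\le C_1\Big(L+L\log\frac SL+\frac{G^2}S\Big)\qquad\text{for every }S\ge L.$$

The variable $G$ is finite. If $2C_1G\ge L$, we may take $S=2C_1G$, which gives

$$G/L\le2C_1\big(1+\log(2C_1G/L)\big).$$

In either case $G\le CL$. Assertion (ii) now follows from (2.8) and (a). □

Finally, we drop the martingale assumption. Let $(X_k)_{k\in\mathbb Z}$ be a bounded, centred, stationary sequence in $\mathbb R^d$. Put $\mathcal F_k=\sigma(X_i:i\le k)$ and $S_n=X_1+\dots+X_n$. Suppose that, for a nonincreasing sequence $(\phi_k)$ and all $0\le k\le l$, a.s.

$$|E(X_k\mid\mathcal F_0)|\le\phi_k,\qquad \big\|E(X_kX_l^\top\mid\mathcal F_0)-EX_kX_l^\top\big\|\le\phi_k. \tag{4.2}$$

For a $\phi$-mixing sequence this holds with $\phi_k$, $k\geq 1$, a constant multiple of the mixing coefficient.

**Corollary 4.2.** *Assume (4.2) with $\sum_kk\phi_k<\infty$, and let $\Gamma=\sum_{k\in\mathbb Z}EX_0X_k^\top$. There are a standard Brownian motion $W$ and a constant $C$, depending on the law of the sequence, such that for all $n\ge2$ and $x>0$,*

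$$P\Big(\max_{k\le n}|S_k-\Gamma^{1/2}W_k|>C(\log n+x)\Big)\le e^{-x}.$$

*In particular, $S_n-\Gamma^{1/2}W_n=O(\log n)$ a.s.*

**Proof.** We use the decomposition of Gordin (1969). The variables $g_k=\sum_{i>k}E(X_i\mid\mathcal F_k)$ are uniformly bounded, and $M_n=S_n+g_n-g_0$ is a martingale with bounded stationary increments.

Let $k<i\le j$. Conditioning on $\mathcal F_i$ gives $\|E(X_iX_j^\top\mid\mathcal F_k)\|\le C\phi_{j-i}$. Together with (4.2), this yields

$$\big\|E(X_iX_j^\top\mid\mathcal F_k)-EX_iX_j^\top\big\|\le C\phi_{(i-k)\vee(j-i)}.$$

The sum of the right-hand side over $i$ and $j$ is at most $C\sum_l(l+1)\phi_l$. The same quantity bounds $\|\operatorname{Cov}(S_n-S_k)-(n-k)\Gamma\|$. It also bounds the cross term

$$\big\|E\big((S_n-S_k)g_n^\top\mid\mathcal F_k\big)\big\|\le\sum_{k<i\le n<j}\big\|E(X_iX_j^\top\mid\mathcal F_k)\big\|.$$

The remaining terms in the expansion of $E((M_n-M_k)(M_n-M_k)^\top\mid\mathcal F_k)$ are bounded, because $g_k$, $g_n$ and $E(S_n-S_k\mid\mathcal F_k)$ are. Hence $M$ satisfies (4.1) with $\Gamma$ in place of $I$.

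By stationarity, the increments of $M$ then have covariance $\Gamma$, so they lie in the range of $\Gamma$. If $\Gamma=0$, then $M=0$ and $S_n$ is bounded. Otherwise apply Theorem 4.1(ii) to $\Gamma^{-1/2}M$ in the range of $\Gamma$, and complete $W$ by independent coordinates. The almost sure statement follows from the Borel–Cantelli lemma with $x=2\log n$. □

## References

Barlow, M.T., Jacka, S.D., Yor, M., 1986. Inequalities for a pair of processes stopped at a random time. Proc. London Math. Soc. 52, 142–172.

Berkes, I., Liu, W., Wu, W.B., 2014. Komlós–Major–Tusnády approximation under dependence. Ann. Probab. 42, 794–817.

Bolthausen, E., 1982. Exact convergence rates in some martingale central limit theorems. Ann. Probab. 10, 672–688.

Burkholder, D.L., 1973. Distribution function inequalities for martingales. Ann. Probab. 1, 19–42.

Coquet, F., Mémin, J., Vostrikova, L., 1994. Rate of convergence in the functional central limit theorem for likelihood ratio processes. Math. Methods Statist. 3, 89–113.

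Courbot, B., 2001. Rates of convergence in the functional CLT for multidimensional continuous time martingales. Stochastic Process. Appl. 91, 57–76.

Dzhaparidze, K., van Zanten, J.H., 2001. On Bernstein-type inequalities for martingales. Stochastic Process. Appl. 93, 109–117.

Eberlein, E., 1986. On strong invariance principles under dependence assumptions. Ann. Probab. 14, 260–270.

Einmahl, U., 1989. Extensions of results of Komlós, Major, and Tusnády to the multivariate case. J. Multivariate Anal. 28, 20–68.

Eldan, R., 2013. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. Geom. Funct. Anal. 23, 532–569.

Eldan, R., Mikulincer, D., Zhai, A., 2020. The CLT in high dimensions: quantitative bounds via martingale embedding. Ann. Probab. 48, 2494–2524.

Fang, X., Koike, Y., Su, Z.-Y., 2026. Martingale central limit theorems in $p$-Wasserstein distance. arXiv:2609.11557.

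Freedman, D.A., 1975. On tail probabilities for martingales. Ann. Probab. 3, 100–118.

Gordin, M.I., 1969. The central limit theorem for stationary processes. Soviet Math. Dokl. 10, 1174–1176.

Götze, F., Zaitsev, A.Yu., 2009. Bounds for the rate of strong approximation in the multidimensional invariance principle. Theory Probab. Appl. 53, 59–80.

Gouëzel, S., 2010. Almost sure invariance principle for dynamical systems by spectral methods. Ann. Probab. 38, 1639–1671.

Haeusler, E., 1984. An exact rate of convergence in the functional central limit theorem for special martingale difference arrays. Z. Wahr. Verw. Geb. 65, 523–534.

Hall, P., Heyde, C.C., 1980. Martingale Limit Theory and its Application. Academic Press, New York.

Jacod, J., Shiryaev, A.N., 1987. Limit Theorems for Stochastic Processes. Springer, Berlin.

Kallenberg, O., 2002. Foundations of Modern Probability, 2nd Edition. Springer, New York.

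Karmakar, S., Wu, W.B., 2020. Optimal Gaussian approximation for multiple time series. Statist. Sinica 30, 1399–1417.

Kiefer, J., 1969. On the deviations in the Skorokhod–Strassen approximation scheme. Z. Wahr. Verw. Geb. 13, 321–332.

Komlós, J., Major, P., Tusnády, G., 1976. An approximation of partial sums of independent RV's, and the sample DF. II. Z. Wahr. Verw. Geb. 34, 33–58.

Ledoux, M., 2001. The Concentration of Measure Phenomenon. American Mathematical Society, Providence.

Lenglart, E., Lépingle, D., Pratelli, M., 1980. Présentation unifiée de certaines inégalités de la théorie des martingales. Séminaire de Probabilités XIV, Lecture Notes in Math. 784, Springer, Berlin, 26–48.

Merlevède, F., Rio, E., 2015. Strong approximation for additive functionals of geometrically ergodic Markov chains. Electron. J. Probab. 20, no. 14.

Sakhanenko, A.I., 1985. Estimates in an invariance principle (in Russian). Trudy Inst. Mat. (Novosibirsk) 5, 27–44.

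Sakhanenko, A.I., 2006. Estimates in the invariance principle in terms of truncated power moments. Siberian Math. J. 47, 1113–1127.

Strassen, V., 1967. Almost sure behavior of sums of independent random variables and martingales. Proc. Fifth Berkeley Symp. Math. Statist. Probab., Vol. II, Part 1, 315–343.

Zaitsev, A.Yu., 1998. Multidimensional version of the results of Komlós, Major and Tusnády for vectors with finite exponential moments. ESAIM Probab. Statist. 2, 41–108.
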